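# Sparse Convex Optimization at the Accelerated Rate, with a Sharp Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sparse convex optimization one seeks a vector with few nonzero entries whose loss is within $\epsilon$ of that of the best $s$-sparse vector. For losses with restricted condition number $\kappa$, the best known methods return $O(\kappa s)$ nonzeros after $O(\kappa\log(1/\epsilon))$ gradient evaluations. We give a deterministic algorithm that, for any fixed $\delta\in(0,1/2]$, returns $\lceil\kappa s/(1-\delta)\rceil$ nonzeros after $O(\sqrt\kappa\log(1/\epsilon))$ gradient evaluations. It queries only $O(\kappa s)$-sparse points and makes no assumption on the noise. For an average of $N$ losses, its randomized form uses $O((N+\sqrt{N\kappa})\log(1/\epsilon))$ component gradients. We also prove that any algorithm returning at most $(1-\delta)\kappa s$ nonzeros needs a number of queries exponential in $s$. Thus $\kappa s$ is a sharp threshold in the first-order oracle model, and above it the problem can be solved at the rate of unconstrained minimization. Both results extend to low-rank matrices.

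## I. Introduction

Sparse regression, feature selection and model pruning all lead to the problem

$$f^\star\triangleq\min_{\|x\|_0\le s} f(x),\qquad f(x)\triangleq\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

where $x\in\mathbb R^d$ and $f_i$ is the loss on one sample or one block of data. Problem (1) is NP-hard even for least squares [1]. The usual relaxation allows a larger support and asks for

$$\|\hat x\|_0\le k,\qquad f(\hat x)\le f^\star+\epsilon. \tag{2}$$

No statistical model is assumed, so the gradient at a solution of (1) may be large. A method for (2) has two costs, the sparsity $k$ and the number of gradient evaluations. Both are governed by the restricted condition number $\kappa$.

The sparsity has been reduced in several steps. Greedy selection achieves $k=O(\kappa s\log(1/\epsilon))$ [1], [2], and iterative hard thresholding (IHT) [3] achieves $k=O(\kappa^2s)$ [4]. Liu and Barber [5] obtained $k$ close to $2\kappa s$ with better thresholding operators, and showed that their class of iterations cannot go below $(2\kappa-1)s$. Axiotis and Sviridenko [6], [7] obtained $k=O(\kappa s)$ by adaptive regularization, and conjectured that efficient algorithms cannot improve the linear dependence on $\kappa$. Lin, Mirrokni and Woodruff [8] recently established such a barrier for least squares under a complexity hypothesis.

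The number of gradient evaluations has remained at least linear in $\kappa$, whereas $\sqrt\kappa$ suffices without the constraint [13]. Variance-reduced IHT [9] also has linear dependence, and needs $k=O(\kappa^2s)$. Momentum variants of IHT have been analyzed in [10], [11], with a $\sqrt\kappa$ rate in [11]. These results control the distance to a target only up to a residual that depends on the gradient at the target. The accelerated homotopy method of [12] solves $\ell_1$-regularized least squares when the regularization dominates the noise. None of these accelerated results gives (2). Table I summarizes the known guarantees.

**Table I. Representative algorithms for sparse optimization.**

| Algorithm | Sparsity $k$ | Component gradients, divided by $\log(1/\epsilon)$ |
|---|---|---|
| IHT [4] | $O(\kappa^2s)$ | $O(N\kappa)$ |
| Variance-reduced IHT [9] | $O(\kappa^2s)$ | $O(N+\kappa)$ |
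| Optimal thresholding [5] | $(2+\delta)\kappa s$ | $O(N\kappa)$ |
| Regularized IHT [7] | $O(\kappa s)$ | $O(N\kappa)$ |
| **This paper** | $\lceil\kappa s/(1-\delta)\rceil$ | $O(N+\sqrt{N\kappa})$ |

Here $\delta>0$ is fixed. Each row measures $\kappa$ at a sparsity level proportional to its own $k$; see Remark 2.

### A. Contributions

We determine the smallest sparsity at which (2) can be solved with few queries, and we attain the accelerated rate above it.

- We propose *Accelerated Two-level Thresholding* (ATT), which achieves the last row of Table I (Theorem 1). For $N=1$ it is deterministic. For $N>1$ the guarantee holds in expectation, and with high probability after repetition (Corollary 1). To our knowledge, this is the first accelerated rate for (2).
- We prove that sparsity $(1-\delta)\kappa s$ requires $\exp(\Omega(\delta^2s/\kappa^2))$ queries (Theorem 2). This establishes the conjecture of [6] in the oracle model, unconditionally and with the exact constant.
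- We extend both results to rank constraints (Theorem 3).

### B. Notations and assumptions

Let $\mathcal S_m$ be the set of vectors with at most $m$ nonzeros, so $\mathcal S_m=\mathbb R^d$ if $m\ge d$. The operator $H_m$ keeps the $m$ entries of largest magnitude and zeroes the rest. Ties are broken by a fixed rule, and $\|\cdot\|$ is the Euclidean norm. Each $f_i$ is differentiable, and one query returns $(f_i(x),\nabla f_i(x))$. Define

$$D_i(x,y)\triangleq f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle,\qquad D\triangleq\frac1N\sum_iD_i .$$

We use the following assumptions at a sparsity level $r$, specified in (6).

**Assumption 1 (Restricted convexity and smoothness).** There are $L_i>0$ such that $0\le D_i(x,y)\le\frac{L_i}2\|x-y\|^2$ for all $i$ and all $x,y\in\mathcal S_r$.

**Assumption 2 (Restricted strong convexity).** There is $\mu>0$ such that $D(x,y)\ge\frac\mu2\|x-y\|^2$ for all $x,y\in\mathcal S_r$.

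Let $L\triangleq\frac1N\sum_iL_i$, $\kappa\triangleq L/\mu\ge1$ and $\Delta\triangleq f(0)-f^\star$. By Assumption 2, problem (1) has a solution $x^\star$. Optimality along the line through $0$ and $x^\star$ gives $\langle\nabla f(x^\star),x^\star\rangle=0$. Hence $\Delta=D(0,x^\star)$, and

$$\mu\|x^\star\|^2\le2\Delta. \tag{3}$$

## II. Proposed ATT Algorithm

In this section we develop the algorithm, state its guarantees, and show that its sparsity cannot be improved.

### A. Algorithmic development

An accelerated method averages many past iterates, so supports accumulate. We therefore need to measure the cost of making a vector sparse again. Let $\mathcal Q\triangleq\{q\in[0,1]^d:\sum_jq_j\le s\}$ and

$$\psi(x)\triangleq\min_{q\in\mathcal Q}\sum_{j}\frac{x_j^2}{q_j}-\|x\|^2, \tag{4}$$

where $0/0=0$ and $c/0=\infty$ for $c>0$. The first term is the squared $s$-support norm [15], [16]. All random vectors below take finitely many values.

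**Lemma 1.** The function $\psi$ is continuous, nonnegative and zero on $\mathcal S_s$. Moreover:

(a) For every random vector $X$, $\ \psi(\mathbb EX)\le\mathbb E\psi(X)+\mathbb E\|X-\mathbb EX\|^2$.

(b) For every $x$ and every integer $m\ge s$, there is a random $X\in\mathcal S_m$ with $\mathbb EX=x$ and $\mathbb E\|X-x\|^2\le\frac sm\psi(x)$.

(c) Let $m\ge4s$ and $1\le n\le m/2$ be integers, and let $x\in\mathcal S_{m+n}$. There is a random $X\in\mathcal S_m$ with
$$\mathbb EX=x,\qquad \mathbb E\psi(X)\le\psi(x),\qquad \mathbb E\|X-x\|^2\le\frac{16sn}{m^2}\,\psi(x).$$

For $m\ge s$ and $a\in(0,1)$, define the thresholding operator

$$\mathcal T_{m,a}(u)\in\arg\min_{z\in\mathcal S_m}\ \|z-u\|^2+a\,\psi(z). \tag{5}$$

**Lemma 2.** Let $\bar u=H_m(u)$. If $\bar u\in\mathcal S_s$, then $\bar u$ solves (5). Otherwise, choose $\tau>0$ so that the numbers
$$q_j=\min\Big\{1,\frac{(|\bar u_j|/\tau-a)_+}{1-a}\Big\}$$
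sum to $s$. Then (5) is solved by
$$z_j=\operatorname{sign}(\bar u_j)\min\Big\{|\bar u_j|,\frac{(|\bar u_j|-a\tau)_+}{1-a}\Big\}.$$
Both $z$ and $\psi(z)$ can be computed in $O(d\log d)$ operations.

ATT applies this operator to a fast sequence $z^t$ at level $k_z$, and to a slow sequence $w^t$ at a larger level $k_w$. Fix $\delta\in(0,1/2]$ and set

$$\begin{aligned}
&K=\big\lceil 4/\delta+\sqrt{\kappa/N}\,\big\rceil,\quad \theta=1/K,\quad \beta=10\theta L,\quad \gamma=\beta+\mu,\\
&\omega=\delta\mu/8,\quad B=\lceil\gamma/\omega\rceil,\quad k_z=4Bs,\quad k_w=Kk_z,\quad r=k_w+2k_z,\\
&a_z=\frac{\mu-3\omega}{\gamma},\quad a_w=\frac{\mu-4\omega-\theta\omega}{L},\quad k=\Big\lceil\frac{\kappa s}{1-\delta}\Big\rceil .
\end{aligned} \tag{6}$$

Iterates are compared through the merit function $G(x)\triangleq f(x)+\frac{(1-\delta)\mu}2\psi(x)$.

> **Algorithm 1: Proposed ATT algorithm**
>
> Set $w^0=z^0=0$, and compute $f(w^0)$ and $\nabla f(w^0)$. For $t=0,\dots,T-1$:
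>
> 1. Set $y^t=(1-\theta)w^t+\theta z^t$.
> 2. Sample $i$ with probability $L_i/(NL)$, and set $g^t=\nabla f(w^t)+\frac L{L_i}\big(\nabla f_i(y^t)-\nabla f_i(w^t)\big)$.
> 3. Set $z^{t+1}=\mathcal T_{k_z,a_z}\big((\beta z^t+\mu y^t-g^t)/\gamma\big)$.
> 4. Set $v^t=(1-\theta)w^t+\theta z^{t+1}$.
> 5. With probability $1/N$, independently, set $w^{t+1}=\mathcal T_{k_w,a_w}\big(v^t-\nabla f(v^t)/L\big)$ and compute $f(w^{t+1})$ and $\nabla f(w^{t+1})$. Otherwise set $w^{t+1}=w^t$.
>
> Let $\hat w$ minimize $G$ over $w^0,\dots,w^T$. Output $\hat x=H_k\big(\hat w-\nabla f(\hat w)/L\big)$.

### B. Removing a few coordinates is cheap

The analysis uses the operator (5) through two inequalities. Lemmas 1–3 are proved in Appendix A.

**Lemma 3.** Let $z=\mathcal T_{m,a}(u)$ with $m\ge4s$.

(a) If $1\le n\le m/2$ and $x\in\mathcal S_{m+n}$, then
$$\|z-u\|^2+a\psi(z)\le\|x-u\|^2+\Big(a+\frac{16sn}{m^2}\Big)\psi(x).$$

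(b) If $b\triangleq4s/m\le a$, then for every $x\in\mathbb R^d$,
$$2\langle u-z,x-z\rangle\le(a+b)\big(\|x-z\|^2+\psi(x)\big)-(a-b)\psi(z).$$

Lemma 3 explains the two levels. By part (b), Step 3 acts like a projection onto a convex set, up to an error of relative order $s/k_z$. Strong convexity absorbs this error once $k_z$ is of order $(1+\theta\kappa)s$.

Step 5 has to remove only the $k_z$ extra coordinates introduced in Step 4. By part (a), the cost is proportional to the number removed, and is of order $\theta Ls\,\psi(v^t)/k_w$. The progress of the step also carries the factor $\theta$. Hence $k_w$ of order $\kappa s$ suffices, however small $\theta$ is.

### C. Convergence analysis

Define

$$\rho\triangleq\frac{\delta}{40\,(N+\sqrt{N\kappa})}.$$

The following theorem is proved in Appendix B.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold at the level $r$ in (6), which satisfies $r\le500(\kappa/\delta+1/\delta^2)s$. Then Algorithm 1 queries only points of $\mathcal S_r$, and

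$$\|\hat x\|_0\le\Big\lceil\frac{\kappa s}{1-\delta}\Big\rceil,\qquad \mathbb Ef(\hat x)\le\mathbb EG(\hat w)\le f^\star+13(1-\rho)^T\Delta .$$

In expectation it makes at most $N+4T$ queries and $O(Nd+Td\log d)$ other operations.

For $\epsilon\le\Delta/2$, accuracy $\epsilon$ therefore costs

$$O\Big(\frac{N+\sqrt{N\kappa}}{\delta}\log\frac\Delta\epsilon\Big)$$

queries. When $N=1$, we have $g^t=\nabla f(y^t)$ and Step 5 always updates $w^t$, so (2) holds deterministically.

When $N>1$, Markov's inequality does not apply directly, because $f(\hat x)-f^\star$ can be negative. A slightly larger sparsity parameter removes this difficulty. The next two corollaries are proved in Appendix C.

**Corollary 1.** Let $0<\epsilon\le\Delta$, $\alpha\in(0,1)$ and $T\ge\rho^{-1}\ln(27\Delta/\epsilon)$. Replace $s$ by $s'=s+\lceil\delta s\rceil$ in (4)–(6), and suppose that the assumptions hold at the resulting level. Among $\lceil15\delta^{-1}\ln(1/\alpha)\rceil$ independent runs, select the one with the smallest $G(\hat w)$. Its output satisfies $f(\hat x)\le f^\star+\epsilon$ with probability at least $1-\alpha$.

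**Corollary 2.** In the setting of Theorem 1, suppose that $13(1-\rho)^T\Delta\le\epsilon$. Then for every $x^\circ\in\mathcal S_s$,

$$\mathbb E\|\hat w-x^\circ\|^2\le\frac{16\,\|H_{2s}(\nabla f(x^\circ))\|^2}{\mu^2}+\frac{8\epsilon}\mu .$$

The estimation error thus involves only $2s$ gradient entries, although the iterates have order $\kappa s$ nonzeros.

**Remark 1 (On the rate).** Problem (2) contains unconstrained minimization in dimension $s$, since one can append coordinates that enter only through $\frac\mu2x_j^2$. The known lower bounds for that problem have order $\sqrt\kappa\log(\Delta/\epsilon)$ for $N=1$ [13], and order $N+\sqrt{N\kappa}\log(\Delta/\epsilon)$ for large $\kappa/N$ and small $\epsilon$ [14]. In these regimes, and for fixed $\delta$, Theorem 1 has the best order among bounds independent of $s$ and $d$. We do not claim that the rate is optimal for a fixed small $s$.

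**Remark 2 (On the level $r$).** For fixed $\delta$, our assumptions are imposed at level $O(\kappa s)$, as in [5]–[7], but with a considerably larger constant. The constants in Table I are directly comparable when the same $\mu$ and $L$ are valid at both levels. This is the case, for example, when they are global constants.

### D. The sparsity cannot be reduced

The following theorem is proved in Appendix D. It allows dense queries of any norm and unlimited computation.

**Theorem 2.** Let $N=1$, $\kappa>1$, $\delta\in(0,1)$, $s\ge1$ and $d=s\lceil8\kappa/\delta\rceil$. Consider any randomized algorithm that makes at most $T$ queries and returns $\hat x$ with $\|\hat x\|_0\le(1-\delta)\kappa s$. There is a function $f$, $1$-strongly convex and $\kappa$-smooth on all of $\mathbb R^d$, such that

$$\Pr\Big(f(\hat x)\le f^\star+\frac\delta2\Delta\Big)\le(T+1)\exp\Big(-\frac{\delta^2s}{128\kappa^2}\Big).$$

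Fix $\kappa$, the ratio $k/s$ and a sufficiently small relative accuracy, and let $s$ grow. If $k/s>\kappa$, Theorem 1 solves every such problem with a number of queries independent of $s$ and $d$. If $k/s<\kappa$, Theorem 2 shows that exponentially many queries are needed.

## III. Connections to Existing Algorithms

ATT and its analysis use several known ingredients.

- **Accelerated variance reduction.** When $s\ge d$, all thresholding operators are the identity. Algorithm 1 is then an accelerated SVRG method [22] with one extra gradient step per snapshot. It uses the negative momentum of Katyusha [23], the two-point coupling of [24], [26], and the random snapshots of [25], [26].
- **Iterative thresholding.** The output step is one step of IHT. Lemma 3(b) is a relative concavity bound in the sense of Liu and Barber [5]. Its additional term $-(a-b)\psi(z)$ pays for Step 5 and for the output step.
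- **Convex relaxations.** The function $f+\frac\mu2\psi$ is the Boolean, or convex envelope, relaxation of (1) [17], [18]. Lemma 2 follows the proximal computation in [16] and yields firm thresholding [19]. We do not minimize the relaxation, whose minimizer may be dense and thus outside the scope of our assumptions.
- **Randomized rounding.** Lemma 1(b) is the standard unbiased sparsification [20], related to the sampling argument in [2]. Lemma 1(c) uses the pivotal method of [21].
- **Oracle lower bounds.** Hiding a planted set inside a symmetric function is a classical device in submodular maximization [27].

## IV. Extension to Low-rank Problems

We now let $x$ be a matrix and $\|\cdot\|$ the Frobenius norm. Let $\|x\|_0$ denote the rank, $\mathcal S_m$ the matrices of rank at most $m$, and $\sigma(x)$ the vector of singular values. Define $\psi(x)\triangleq\psi(\sigma(x))$, and let $H_m$ and $\mathcal T_{m,a}$ act on the singular values.

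**Theorem 3.** With these definitions, Theorem 1 and Corollaries 1 and 2 hold with the same rank, accuracy and query bounds. Each thresholding step costs one truncated singular value decomposition. Theorem 2 holds for $d\times d$ matrices.

The proof is given in Appendix E. Rank $O(\kappa s)$ was previously attained with $O(\kappa\log(1/\epsilon))$ full gradients [5].

## V. Conclusion

Sparse and low-rank convex optimization have a sharp threshold at $\kappa s$ in the first-order oracle model. Below it, exponentially many queries are necessary. Above it, thresholding at two levels attains the accelerated rates of unconstrained minimization, including the finite-sum rate. The best dependence on $\delta$, the best constant in the level $r$, and the optimal rate for small $s$ remain open.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** The function $\sum_jx_j^2/q_j$ is jointly convex and lower semicontinuous, and $\mathcal Q$ is compact and convex. Hence the minimum in (4) is attained, and $\psi+\|\cdot\|^2$ is a finite convex function. Continuity follows, and (a) is Jensen's inequality for this function. We have $\psi\ge0$ because $q_j\le1$. For $x\in\mathcal S_s$, taking $q$ to be the indicator of the support gives $\psi(x)=0$.

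For (b) and (c), let $q$ attain (4). On the support of $x$ we have $q_j>0$. There, put $c_j=x_j^2(1/q_j-1)$, so that $\sum_jc_j=\psi(x)$.

(b) Let $q'_j=\min\{1,mq_j/s\}$. The polytope $\{p\in[0,1]^d:\sum_jp_j\le m\}$ contains $q'$ and has integral vertices. So there is a random set $J$ with $|J|\le m$ and $\Pr(j\in J)=q'_j$. Put $X_j=x_j\mathbf 1\{j\in J\}/q'_j$ on the support of $x$, and $X_j=0$ elsewhere. Then $\mathbb EX=x$ and $\operatorname{Var}X_j=x_j^2(1/q'_j-1)\le\frac smc_j$.

(c) If $x\in\mathcal S_m$, take $X=x$. Otherwise, after decreasing $n$, we may assume that $x$ has exactly $m+n$ nonzeros. Let $I$ be the set of indices in the support with $q_j\le2s/m$. Fewer than $m/2$ indices violate this bound, so $|I|\ge n+m/2\ge2n$. Select the $2n$ indices of $I$ with the smallest $c_j$. Their $c_j$ sum to at most $\frac{2n}{|I|}\psi(x)\le\frac{4n}m\psi(x)$.

Split the selected indices into $n$ pairs. For a pair $\{j,l\}$, with probability $q_j/(q_j+q_l)$ set

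$$X_j=\frac{q_j+q_l}{q_j}x_j,\qquad q'_j=q_j+q_l,\qquad X_l=q'_l=0,$$

and otherwise do the same with $j$ and $l$ exchanged. At all other indices let $X$ and $q'$ agree with $x$ and $q$.

Then $X\in\mathcal S_m$ and $\mathbb EX=x$. Also $q'\in\mathcal Q$, because the sum is unchanged and $q_j+q_l\le4s/m\le1$. Since $\mathbb E[X_j^2/q'_j]=x_j^2/q_j$ and $\mathbb E\|X\|^2\ge\|x\|^2$, we get $\mathbb E\psi(X)\le\psi(x)$. Finally, each selected index has $q_j\le1/2$, so

$$\operatorname{Var}X_j=\frac{q_l}{q_j}x_j^2\le\frac{2s}m\cdot\frac{x_j^2}{q_j}\le\frac{4s}mc_j .$$

Summing over the selected indices proves (c). ∎

**Proof of Lemma 2.** We minimize jointly over $z$ and the vector $q$ in (4). We may take $q_j=0$ wherever $z_j=0$, so the constraint $z\in\mathcal S_m$ can be replaced by $q\in\mathcal S_m$.

Let $\varphi(q)=q/(a+(1-a)q)$, which is increasing and concave with $\varphi(0)=0$. For fixed $q$, the minimizer is $z_j=u_j\varphi(q_j)$ and the value is $\|u\|^2-\sum_ju_j^2\varphi(q_j)$. By rearrangement, $q$ may be supported on the $m$ largest entries of $|u|$.

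It remains to maximize the concave function $\sum_j\bar u_j^2\varphi(q_j)$ over $\mathcal Q$. The case $\bar u\in\mathcal S_s$ is immediate. Otherwise $\tau$ exists by continuity. At the stated $q$, the partial derivative $a\bar u_j^2/(a+(1-a)q_j)^2$ equals $a\tau^2$ if $0<q_j<1$. It is at least $a\tau^2$ if $q_j=1$, and at most $a\tau^2$ if $q_j=0$. These are the optimality conditions, and substitution gives the formula for $z$.

The sum $\sum_jq_j$ is piecewise linear in $1/\tau$ with at most $2d$ breakpoints, so $\tau$ is found by sorting. By joint optimality, the same $q$ attains $\psi(z)$. ∎

**Proof of Lemma 3.** (a) Take $X$ from Lemma 1(c). By (5), $\|z-u\|^2+a\psi(z)\le\mathbb E[\|X-u\|^2+a\psi(X)]$. The claim follows from $\mathbb E\|X-u\|^2=\|x-u\|^2+\mathbb E\|X-x\|^2$.

(b) First let $x\in\mathcal S_s$, and put $x'=z+b(x-z)\in\mathcal S_{m+s}$. Lemma 1(a) gives $\psi(x')\le(1-b)(\psi(z)+b\|x-z\|^2)$. Apply part (a) to $x'$ with $n=s$, so that $16sn/m^2=b^2$. This yields

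$$2b\langle u-z,x-z\rangle\le b^2\|x-z\|^2+(a+b^2)(1-b)\big(\psi(z)+b\|x-z\|^2\big)-a\psi(z).$$

We have $(a+b^2)(1-b)\le a-b(a-b)\le a$. Dividing by $b$ proves (b) for $x\in\mathcal S_s$.

For general $x$, take $X\in\mathcal S_s$ from Lemma 1(b), apply the inequality to $X$, and average. It suffices to note that $\mathbb E\|X-z\|^2\le\|x-z\|^2+\psi(x)$. ∎

## Appendix B. Proof of Theorem 1

### A. Preliminary

From (6) we have $8\le K\le4/\delta+2\kappa$ and

$$\frac{80\kappa}\delta\le KB\le\frac{80\kappa}\delta+\frac{9K}\delta\le\frac{98\kappa}\delta+\frac{36}{\delta^2}.$$

Hence $r=4(K+2)Bs\le5KBs$ satisfies the stated bound, and $s\le k\le k_w$. By construction, $z^t\in\mathcal S_{k_z}$, $w^t\in\mathcal S_{k_w}$ and $y^t,v^t\in\mathcal S_{k_w+k_z}$.

An iteration makes two queries in Step 2, and $2N$ more with probability $1/N$ in Step 5. Together with Lemma 2, this gives the cost bounds.

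Define

$$\nu\triangleq\mu-4\omega,\qquad \beta'\triangleq\beta+2\omega,\qquad F\triangleq f+\frac{\nu-\theta\omega}2\psi .$$

Since $\theta\le\delta/4$ and $(1-\delta)\mu=\mu-8\omega$,

$$\nu\le(1-\theta)^2\mu,\qquad F\ge F-\omega\psi\ge G. \tag{7}$$

Fix a deterministic comparator $x\in\mathcal S_r$ and a number $c\ge f(x)+\frac\mu2\psi(x)$. The potential function is

$$P^t\triangleq N\big(F(w^t)-c\big)+\frac{\theta\beta'}2\|z^t-x\|^2 .$$

Within iteration $t$ we drop the superscript and write $z^+=z^{t+1}$. Let $w'=\mathcal T_{k_w,a_w}(v-\nabla f(v)/L)$, whether or not Step 5 computes it. Let $\mathbb E_t$ denote expectation conditional on the previous iterations. Note that $\mathbb E_tg=\nabla f(y)$.

### B. Overview of the proof

Lemma 4 bounds the sampling error using only sparse points. Lemma 5 establishes the accelerated descent inequality for $v$. Lemma 6 bounds the cost of Step 5 and of the output step. The potential may be negative, so the main proof treats two cases: either some iterate already has expected merit below $c$, or the expected potential contracts at every iteration.

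### C. Technical lemmas and their proofs

**Lemma 4.** It holds that $\mathbb E_t\langle\nabla f(y)-g,v-y\rangle\le\frac12D(w,y)+4L\,\mathbb E_t\|v-y\|^2$.

**Proof.** Let $h=v-y=\theta(z^+-z)$. Then $w\pm4h\in\mathcal S_r$. For every component $j$ and every outcome of the sampling,

$$0\le D_j(w\pm4h,y)=D_j(w\pm4h,w)+D_j(w,y)\mp4\langle\nabla f_j(y)-\nabla f_j(w),h\rangle .$$

Assumption 1 then gives $|\langle\nabla f_j(y)-\nabla f_j(w),h\rangle|\le\frac14D_j(w,y)+2L_j\|h\|^2$. We use this once averaged over $j$, and once for the sampled index $i$, to obtain

$$\langle\nabla f(y)-g,h\rangle\le\frac14D(w,y)+\frac{L}{4L_i}D_i(w,y)+4L\|h\|^2 .$$

The conditional expectation of $\frac L{L_i}D_i(w,y)$ is $D(w,y)$. ∎

**Lemma 5.** It holds that

$$\mathbb E_t\Big[f(v)+\frac\nu2\psi(v)+\frac{\theta\beta'}2\|z^+-x\|^2\Big]\le(1-\theta)\Big(f(w)+\frac\nu2\psi(w)\Big)+\theta c+\frac{\theta\beta}2\|z-x\|^2 .$$

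**Proof.** By Assumption 1, Lemma 4 and $v-y=\theta(z^+-z)$,

$$\mathbb E_tf(v)\le f(y)+\theta\langle\nabla f(y),x-z\rangle+\frac12D(w,y)+\frac\theta2\mathbb E_t\big[2\langle g,z^+-x\rangle+9\theta L\|z^+-z\|^2\big].$$

Since $\theta(x-z)=(1-\theta)(w-y)+\theta(x-y)$, the first two terms on the right sum to

$$(1-\theta)\big(f(w)-D(w,y)\big)+\theta\big(f(x)-D(x,y)\big).$$

Using $1-\theta\ge1/2$ and Assumption 2, we obtain

$$\mathbb E_tf(v)\le(1-\theta)f(w)+\theta f(x)+\frac\theta2\mathbb E_t\big[2\langle g,z^+-x\rangle+9\theta L\|z^+-z\|^2-\mu\|y-x\|^2\big]. \tag{8}$$

Next, let $u=(\beta z+\mu y-g)/\gamma$. Then

$$\langle g,z^+-x\rangle=\beta\langle z-z^+,z^+-x\rangle+\mu\langle y-z^+,z^+-x\rangle+\gamma\langle u-z^+,x-z^+\rangle .$$

Lemma 3(b) applies with $b=1/B$, because $\gamma b\le\omega\le\gamma a_z$. Moreover, $\gamma(a_z+b)\le\mu-2\omega$ and $\gamma(a_z-b)\ge\nu$. Expanding the first two inner products into squared distances gives

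$$\begin{aligned}2\langle g,z^+-x\rangle\le{}&\beta\|z-x\|^2-\beta'\|z^+-x\|^2+\mu\|y-x\|^2+\mu\psi(x)\\&-\beta\|z^+-z\|^2-\mu\|z^+-y\|^2-\nu\psi(z^+).\end{aligned} \tag{9}$$

Finally, Lemma 1(a) gives $\psi(v)\le(1-\theta)\psi(w)+\theta\psi(z^+)+\theta(1-\theta)\|z^+-w\|^2$. We have $(1-\theta)(z^+-w)=(z^+-y)-\theta(z^+-z)$, so convexity of $\|\cdot\|^2$ implies

$$(1-\theta)^2\|z^+-w\|^2\le\frac{\|z^+-y\|^2}{1-\theta}+\theta\|z^+-z\|^2 .$$

By (7) and $\mu\le L$, it follows that

$$\nu\psi(v)\le(1-\theta)\nu\psi(w)+\theta\big[\nu\psi(z^+)+\mu\|z^+-y\|^2+\theta L\|z^+-z\|^2\big]. \tag{10}$$

Substitute (9) into (8) and add half of (10). Since $\beta=10\theta L$, the terms in $\|z^+-z\|^2$ cancel. So do those in $\|z^+-y\|^2$, $\|y-x\|^2$ and $\psi(z^+)$. The claim follows from $f(x)+\frac\mu2\psi(x)\le c$. ∎

**Lemma 6.** For every outcome, $F(w')\le f(v)+\frac\nu2\psi(v)$ and $f(\hat x)\le G(\hat w)$.

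**Proof.** Let $u=v-\nabla f(v)/L$. Assumption 1 gives

$$f(w')\le f(v)+\frac L2\big(\|w'-u\|^2-\|v-u\|^2\big).$$

Apply Lemma 3(a) to the point $v$, with $m=k_w$ and $n=k_z$. Here $La_w=\nu-\theta\omega$ and

$$L\,\frac{16sk_z}{k_w^2}=\frac{4\theta^2L}B\le\frac{4\theta^2L\omega}\beta\le\theta\omega,$$

which proves the first claim.

The output $\hat x$ minimizes $U(p)=f(\hat w)+\langle\nabla f(\hat w),p-\hat w\rangle+\frac L2\|p-\hat w\|^2$ over $p\in\mathcal S_k$. Take $X\in\mathcal S_k$ with mean $\hat w$ from Lemma 1(b). Then

$$f(\hat x)\le U(\hat x)\le\mathbb E_XU(X)\le f(\hat w)+\frac{Ls}{2k}\psi(\hat w)\le G(\hat w). \qquad∎$$

### D. Main proof of Theorem 1

We first prove that

$$\mathbb EG(\hat w)\le c+(1-\rho)^T\big(f(0)-c+6\mu\|x\|^2\big)_+ . \tag{11}$$

By the definition of $F$ and (7),

$$\begin{aligned}(1-\theta)\Big(f(w)+\frac\nu2\psi(w)-c\Big)&\le(1-\theta)\big(F(w)-c\big)+\frac{\theta\omega}2\psi(w)\\&\le\Big(1-\frac\theta2\Big)\big(F(w)-c\big)-\frac\theta2\big(G(w)-c\big).\end{aligned}$$

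Step 5 gives $N\,\mathbb E_tF(w^{t+1})=(N-1)F(w)+\mathbb E_tF(w')$. Combining these facts with Lemmas 5 and 6 yields

$$\mathbb E_tP^{t+1}\le\Big(N-\frac\theta2\Big)\big(F(w^t)-c\big)+\frac{\theta\beta}2\|z^t-x\|^2-\frac\theta2\big(G(w^t)-c\big). \tag{12}$$

If $\mathbb EG(w^t)<c$ for some $t\le T$, then (11) holds, because $G(\hat w)\le G(w^t)$ for every outcome.

Otherwise, $\mathbb EF(w^t)\ge\mathbb EG(w^t)\ge c$ for all $t\le T$. Since $\theta\le\sqrt{N/\kappa}$, the parameters satisfy

$$\frac{2N}\theta\le2N\Big(\frac4\delta+1\Big)+2\sqrt{N\kappa}\le\frac1\rho,\qquad \frac{\beta'}{\beta'-\beta}=1+\frac{40\theta\kappa}\delta\le\frac1\rho .$$

Taking expectations in (12) therefore gives $\mathbb EP^{t+1}\le(1-\rho)\mathbb EP^t$. Consequently,

$$\mathbb EG(\hat w)-c\le\mathbb EP^T/N\le(1-\rho)^TP^0/N.$$

Also $\theta\beta'=10\theta^2L+2\theta\omega\le11N\mu$, so $P^0/N\le f(0)-c+6\mu\|x\|^2$. This proves (11).

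Now take $x=x^\star$ and $c=f^\star$, which is allowed because $\psi(x^\star)=0$. By (3), the last factor in (11) is at most $13\Delta$. Lemma 6 completes the proof. ∎

## Appendix C. Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Here $\psi$, $G$ and the parameters are defined with $s'$, while $x^\star$, $f^\star$ and $\Delta$ still refer to $s$. The function $G$ is continuous and coercive on the closed set $\mathcal S_{k_w}$, so it has a minimizer $\bar w$ there. Put

$$\Gamma=f^\star-G(\bar w)\ge0,\qquad R=\|\bar w-x^\star\|^2+\psi(\bar w).$$

We construct a comparator whose value lies below $f^\star$ by a fixed fraction of $\Gamma$. Let

$$n=\lceil\delta s\rceil,\quad C=1+\lceil2s/n\rceil\in[3,3/\delta],\quad p=\frac1{4C},\quad x=x^\star+p(\bar w-x^\star)\in\mathcal S_r.$$

By Lemma 1(b), there is a random $X\in\mathcal S_{s'}$ with mean $\bar w$ and $\mathbb E\|X-x^\star\|^2\le R$. Write $X-x^\star\in\mathcal S_{2s+n}$ as a sum of $C$ orthogonal vectors $E_1,\dots,E_C\in\mathcal S_n$. For an independent uniform index $J$, the vector $x^\star+pCE_J$ lies in $\mathcal S_{s'}$ and has mean $x$. Its mean squared distance from $x^\star$ is at most $Cp^2R$. Lemma 1(a) thus gives $\psi(x)\le Cp^2R=pR/4$.

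Assumption 2, applied to $D(x^\star,x)$ and $D(\bar w,x)$, gives

$$f(x)\le(1-p)f^\star+pf(\bar w)-\frac\mu2p(1-p)\|\bar w-x^\star\|^2\le f^\star-p\Gamma-\frac{p\mu}4R,$$

where we used $f(\bar w)\le f^\star-\Gamma-\frac\mu4\psi(\bar w)$. Hence (11) applies with $c=f^\star-p\Gamma-p\mu R/8$. By $\|x\|^2\le2\|x^\star\|^2+2p^2R$, (3) and $p\le1/12$,

$$f(0)-c+6\mu\|x\|^2\le25\Delta+p\Gamma+\frac98p\mu R .$$

Since $(1-\rho)^T\le\epsilon/(27\Delta)\le1/9$, we obtain $\mathbb EG(\hat w)\le f^\star-\frac89p\Gamma+\frac{25}{27}\epsilon$.

The random variable $Y=G(\hat w)-f^\star+\Gamma$ is nonnegative. As $\frac89p\le\frac2{27}$, it satisfies $\mathbb EY\le(1-\frac89p)(\Gamma+\epsilon)$. By Markov's inequality, one run has $G(\hat w)\le f^\star+\epsilon$ with probability at least $\frac89p\ge\delta/15$. Independence of the runs and Lemma 6 complete the proof. ∎

**Proof of Corollary 2.** Let $\zeta=\|H_{2s}(\nabla f(x^\circ))\|$ and $R=\|\hat w-x^\circ\|^2+\psi(\hat w)$. Given $\hat w$, take $X\in\mathcal S_s$ with mean $\hat w$ from Lemma 1(b). Since $X-x^\circ\in\mathcal S_{2s}$,

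$$\langle\nabla f(x^\circ),\hat w-x^\circ\rangle\ge-\zeta\,\mathbb E_X\|X-x^\circ\|\ge-\zeta\sqrt R.$$

By Assumption 2 and $\delta\le1/2$,

$$G(\hat w)-f(x^\circ)\ge-\zeta\sqrt R+\frac\mu4R\ge\frac\mu8R-\frac{2\zeta^2}\mu .$$

Take expectations and use $\mathbb EG(\hat w)\le f^\star+\epsilon\le f(x^\circ)+\epsilon$. ∎

## Appendix D. Proof of Theorem 2

**Construction.** Let $\eta=\delta/(8\kappa)$ and $q=s/d\le\eta$. Let $\ell=(\kappa+\eta)/(1+\eta)$, so that $\max\{1,\kappa/(1+\eta)\}\le\ell\le\kappa$. Split the coordinates into $s$ blocks of equal size. Let $S$ contain one index from each block, chosen uniformly and independently. Define

$$u=\frac{\mathbf 1_S-q\mathbf 1}{\sqrt{s(1-q)}},\qquad \phi(x)=\langle u,x\rangle-\eta\|x\|,\qquad h(x)=\frac12\big(\phi(x)_+\big)^2,$$

$$f_0(x)=\frac\ell2\|x\|^2-\ell\langle\mathbf 1,x\rangle,\qquad f_S=f_0-(\ell-1)h .$$

Note that $\|u\|=1$.

**Regularity.** The set $\mathcal C=\{\phi>0\}$ is an open convex cone that excludes $0$. The function $h$ is continuously differentiable, and both $h$ and $\nabla h$ vanish outside $\mathcal C$. On $\mathcal C$, with $e=x/\|x\|$,

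$$\nabla^2h(x)=(u-\eta e)(u-\eta e)^\top-\frac{\eta\,\phi(x)}{\|x\|}(I-ee^\top).$$

There we have $\|u-\eta e\|^2=1-2\eta\langle u,e\rangle+\eta^2\le1$ and $0<\phi(x)\le\|x\|$. Hence $-\eta I\preceq\nabla^2h\preceq I$.

Every line meets $\mathcal C$ in an interval, possibly empty. Along any unit-speed line, $f_S$ is therefore continuously differentiable, and apart from at most two points its second derivative lies in $[1,\ell+\eta(\ell-1)]=[1,\kappa]$. Thus $f_S$ is $1$-strongly convex and $\kappa$-smooth.

**The planted solution.** For $\tau>0$,

$$h(\tau\mathbf 1_S)=\frac{\tau^2s}2\big(\sqrt{1-q}-\eta\big)^2\ge\frac{\tau^2s}2(1-3\eta).$$

Hence $f_S(\tau\mathbf 1_S)\le\frac{\tau^2s}2(1+3\kappa\eta)-\ell\tau s$. Minimizing over $\tau$ and using $f_S(0)=0$ gives

$$\Delta=-f^\star\ge\frac\ell2\cdot\frac{\kappa s}{(1+\eta)(1+3\kappa\eta)}\ge\frac\ell2(1-4\kappa\eta)\kappa s=\frac\ell2\Big(1-\frac\delta2\Big)\kappa s .$$

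On the other hand, suppose that $x\notin\mathcal C$ and $\|x\|_0\le(1-\delta)\kappa s$. Then

$$f_S(x)=f_0(x)\ge-\frac\ell2\|x\|_0\ge-\frac{1-\delta}{1-\delta/2}\Delta>f^\star+\frac\delta2\Delta . \tag{13}$$

**The cone is hard to find.** Fix $x\ne0$. The sum $\langle\mathbf 1_S,x\rangle$ has mean $q\langle\mathbf 1,x\rangle$ and consists of $s$ independent terms. Each term ranges over an interval of length at most $\sqrt2$ times the norm of its block of $x$. Hoeffding's inequality gives

$$\Pr(x\in\mathcal C)\le\exp\big(-\eta^2s(1-q)\big)\le\exp\Big(-\frac{\delta^2s}{128\kappa^2}\Big). \tag{14}$$

Fix the algorithm's random seed, and answer its queries, up to $T$ of them, using $f_0$. The queries and the output form a list of at most $T+1$ points that does not depend on $S$. If none lies in $\mathcal C$, the run on $f_S$ is identical, and it fails by (13).

By (14) and a union bound, the success probability over $S$ is at most the bound in the theorem. Averaging over the seed shows that the same bound holds, over the seed alone, for some fixed $S$. ∎

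## Appendix E. Proof of Theorem 3

We use two classical facts. First, a convex function on vectors that is invariant under permutations and sign changes gives a convex function of a matrix when applied to its singular values [28]. Second, $\|x-y\|\ge\|\sigma(x)-\sigma(y)\|$ for all matrices $x,y$ [29].

The first fact shows that $\psi+\|\cdot\|^2$ is convex on matrices, which gives continuity and Lemma 1(a). For Lemma 1(b) and (c), write $x=U\operatorname{diag}(\sigma(x))V^\top$ and round the vector $\sigma(x)$, keeping $U$ and $V$ fixed. The second fact shows that thresholding the singular values solves (5), and that $H_m$ is a projection onto $\mathcal S_m$.

Beyond these statements, the proofs of (3), Lemma 3, Theorem 1 and the corollaries use only the following properties. Each holds for the rank by the singular value decomposition.

- The set $\mathcal S_m$ is closed and invariant under scalar multiplication, and $\mathcal S_m+\mathcal S_n\subseteq\mathcal S_{m+n}$.
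- Every element of $\mathcal S_{Cn}$ is a sum of $C$ orthogonal elements of $\mathcal S_n$.
- $|\langle g,x\rangle|\le\|H_m(g)\|\,\|x\|$ for all $g$ and all $x\in\mathcal S_m$.

For the lower bound, replace $\mathbf 1$, $\mathbf 1_S$ and $u$ in Appendix D by the corresponding diagonal matrices. Then $f_0(x)=\frac\ell2(\|x-I\|^2-d)\ge-\frac\ell2\operatorname{rank}(x)$ by the second fact, so (13) holds. The inner product $\langle u,x\rangle$ depends only on the diagonal of $x$, whose norm is at most $\|x\|$, so (14) holds as well. The remaining steps are unchanged. ∎

## References

[1] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, 1995.

[2] S. Shalev-Shwartz, N. Srebro, and T. Zhang, "Trading accuracy for sparsity in optimization problems with sparsity constraints," *SIAM J. Optim.*, 2010.

[3] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, 2009.

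[4] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," *NeurIPS*, 2014.

[5] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," *Inf. Inference*, 2020.

[6] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," *JMLR*, 2021.

[7] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime," *ICML*, 2022.

[8] H. Lin, V. Mirrokni, and D. P. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[9] X. Li, T. Zhao, R. Arora, H. Liu, and J. Haupt, "Stochastic variance reduced optimization for nonconvex sparse learning," *ICML*, 2016.

[10] R. Khanna and A. Kyrillidis, "IHT dies hard: Provable accelerated iterative hard thresholding," *AISTATS*, 2018.

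[11] P. Zhou, X.-T. Yuan, and J. Feng, "Efficient stochastic gradient hard thresholding," *NeurIPS*, 2018.

[12] Q. Lin and L. Xiao, "An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization," *Comput. Optim. Appl.*, 2015.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[15] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the k-support norm," *NeurIPS*, 2012.

[16] A. M. McDonald, M. Pontil, and D. Stamos, "New perspectives on k-support and cluster norms," *JMLR*, 2016.

[17] M. Pilanci, M. J. Wainwright, and L. El Ghaoui, "Sparse learning via Boolean relaxations," *Math. Program.*, 2015.

[18] V. Larsson and C. Olsson, "Convex low rank approximation," *Int. J. Comput. Vis.*, 2016.

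[19] H.-Y. Gao and A. G. Bruce, "WaveShrink with firm shrinkage," *Statist. Sinica*, 1997.

[20] J. Wangni, J. Wang, J. Liu, and T. Zhang, "Gradient sparsification for communication-efficient distributed optimization," *NeurIPS*, 2018.

[21] J.-C. Deville and Y. Tillé, "Unequal probability sampling without replacement through a splitting method," *Biometrika*, 1998.

[22] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[23] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *STOC*, 2017.

[24] K. Zhou, F. Shang, and J. Cheng, "A simple stochastic variance reduced algorithm with fast convergence rates," *ICML*, 2018.

[25] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," *ALT*, 2020.

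[26] Z. Li, "ANITA: An optimal loopless accelerated variance-reduced gradient method," arXiv:2103.11333, 2021.

[27] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Math. Oper. Res.*, 1978.

[28] A. S. Lewis, "The convex analysis of unitarily invariant matrix functions," *J. Convex Anal.*, 1995.

[29] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.*, 1960.
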